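\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Exact Asymptotics for the Invariance Pressure\\ of Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

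\begin{document}
\maketitle

\begin{abstract}
Invariance pressure is the exponential growth rate of a weighted number $a_\tau$ of controls. We consider a controllable linear system, not necessarily hyperbolic, whose compact control range has the origin in the interior of its convex hull. For every compact subset of the control set around the origin we compute the limit of $e^{-\tau P}a_\tau$, where $P$ is the sum of the unstable eigenvalues plus the minimum of the potential. The limit is expressed by a covering density and an optimal value function. For initial sets whose unstable projection has a regular boundary, the error term has optimal order. For bounded convex state constraints we show that polynomial factors can occur.
\end{abstract}

\section{Introduction}

This paper determines the asymptotic size, including the leading constant, of the sums $a_\tau(f,K,D)$ which define the invariance pressure of the control set $D$ of a linear system $\dot x=Ax+B\omega$. It thereby sharpens the main theorem of Colonius, Cossich and Santana \cite[Theorem 6.2]{CCS18}, which bounds the exponential growth rate of these sums from above. It also removes the hyperbolicity assumption made there.

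Invariance entropy measures the data rate needed to keep a system in a given set, see Nair, Evans, Mareels and Moran \cite{NEMM}, Colonius and Kawan \cite{CK} and Kawan \cite{Kawan}. Invariance pressure, introduced in \cite{CSC19}, also charges the controls by a potential $f$. The closest earlier result is Colonius, Cossich and Santana \cite[Theorem 5.2]{CCS20}. It states that if $(A,B)$ is controllable, $A$ is hyperbolic, the control range $U$ is a compact neighborhood of the origin and the compact set $K\subset D$ has interior points, then the invariance pressure equals
\begin{equation}\label{P}
P:=h+\min_{U}f,\qquad h:=\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda .
\end{equation}
Here the eigenvalues $\lambda$ of $A$ are counted with multiplicity. The discrete-time analogue is in \cite{CCS22}; for nonlinear systems cf.\ Da Silva and Kawan \cite{DK} and the bounds in \cite{CCS20}. These results concern the exponential rate. They determine $a_\tau$ only up to a factor $e^{o(\tau)}$, and \eqref{P} retains nothing of $B$, $U$, $K$ and $f$ except the number $\min f$.

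Our main result, Theorem \ref{main}, assumes that $(A,B)$ is controllable and that $U$ is compact with $0\in\inte\co U$. Let the unstable subspace have dimension $n\ge1$ (the case $n=0$ is trivial). Denote by $K_+$ and $C$ the projections to this subspace of $K$ and of the null controllable region. Then for every compact $K\subset D$ and every continuous $f$
\begin{equation}\label{intro}
\lim_{\tau\to\infty}e^{-\tau P}a_\tau(f,K,D)=\frac{\vartheta(C)}{\vol C}\int_{K_+}e^{V_f(y)}\,dy .
\end{equation}
Here $\vartheta(C)$ is the density of the thinnest covering of $\R^n$ by translates of $C$, and $V_f(y)$ is the least total cost $\int_0^\infty(f(\omega(t))-\min f)\,dt$ of keeping the unstable component bounded when it starts in $y$. If $K$ is convex, for instance, the convergence is exponential with an explicit rate.

We derive from this a formula for the pressure of every compact $K\subset D$. The pressure equals $P$ precisely when $K_+$ has upper box dimension $n$. We also find the limit distribution of optimal spanning sets when $\vol K_+>0$, and we characterize the systems for which the usual lower bound by volume growth has the correct constant. Finally, when $D$ is replaced by a bounded convex neighborhood of the origin, eigenvalues on the imaginary axis can produce polynomial factors.

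The proof of \eqref{intro} reduces the problem to a covering problem. Asymptotics of covering numbers for small balls are due to Kolmogorov and Tikhomirov \cite{KT} for Jordan measurable sets. For arbitrary compact sets, and for the equidistribution of optimal coverings, see Anderson, Reznikov, Vlasiuk and White \cite{ARVW}. In our problem the covering sets carry weights and shrink at different rates in different directions, so we use inequalities which are invariant under linear maps.

The paper is organized as follows. Section \ref{S2} fixes notation. Section \ref{S3} translates spanning sets into coverings and analyzes their cost, and Section \ref{S4} proves the covering inequalities. Section \ref{S5}, which is not used later, treats bounded convex constraints. Section \ref{S6} contains the main theorem, its consequences and two examples.

\section{Preliminaries}\label{S2}

This section collects the notions that we need from control theory and from the geometry of coverings. We write $\Ball$ for the closed Euclidean unit ball, $\vol$ for Lebesgue measure, and $\sigma_E(p)=\sup_{y\in E}\langle p,y\rangle$ for the support function of a set $E$. Sums and differences of sets are taken elementwise. The letter $c$ denotes positive constants which are independent of $\tau$ and may change from line to line. We write $\asymp$ for equality up to such constant factors.

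\subsection{Control systems}

We consider
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+B\omega(t),\qquad \omega\in\cU,
\end{equation}
in $\R^d$, where $\cU$ is the set of measurable functions with values in a compact set $U\subset\R^m$. Solutions are denoted by $\varphi(t,x,\omega)$. Throughout the paper we assume
\begin{equation}\tag{H}
(A,B)\text{ is controllable and }0\in\inte\co U .
\end{equation}
In particular, $U$ may be finite. We use the following form of Lyapunov's convexity theorem, see Neustadt \cite{Neu} and Aumann \cite{Aum}.

\begin{theorem}\label{lyap}
Let $\psi:[a,b]\times U\to\R^k$ be continuous, where $U$ is a compact subset of a Euclidean space. Then $\{\int_a^b\psi(s,\omega(s))\,ds;\ \omega\in\cU\}$ is compact and convex. Its support function is $p\mapsto\int_a^b\max_{u\in U}\langle p,\psi(s,u)\rangle\,ds$.
\end{theorem}

If $\psi$ is linear in $u$, this set does not change when $U$ is replaced by $\co U$. Hence both control ranges give the same set $\cO^+(x)$ of points reachable from $x$ and the same set $\cO^-(x)$ of points controllable to $x$.

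A \emph{control set} is a maximal controlled invariant set $D$ with $D\subset\overline{\cO^+(x)}$ for all $x\in D$. For the range $\co U$ there is exactly one control set with nonvoid interior, namely
\[
D=\overline{\cO^+(0)}\cap\cO^-(0),
\]
see \cite[Theorem 6.1]{CCS18}. The same is true for the range $U$. Indeed, the orbits agree, and $D$ remains controlled invariant: the set $\overline{\cO^+(0)}$ is forward invariant, and from a point of $D$ one can steer to $0$ and then return to $0$ periodically.

We choose coordinates $x=(x_+,x_-)\in\R^n\times\R^{d-n}$ in which $A=\operatorname{diag}(A_+,A_-)$, where the eigenvalues of $A_+$ have positive real parts and those of $A_-$ have nonpositive real parts. Let $B_+$ consist of the first $n$ rows of $B$, and put $K_+=\{x_+;\ x\in K\}$ for $K\subset\R^d$. Then $\det e^{\tau A_+}=e^{\tau h}$, and
\[
\eps_\tau:=\|e^{-\tau A_+}\|
\]
tends to zero exponentially.

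\subsection{Invariance pressure}

Let $K\subset Q\subset\R^d$ with $K$ compact and nonvoid. A set $\cS\subset\cU$ is \emph{$(\tau,K,Q)$-spanning} if every $x\in K$ admits $\omega\in\cS$ with $\varphi([0,\tau],x,\omega)\subset Q$. For $f\in C(U,\R)$ let $(S_\tau f)(\omega)=\int_0^\tau f(\omega(t))\,dt$. Following \cite{CCS18}, put
\[
a_\tau(f,K,Q)=\inf_{\cS}\sum_{\omega\in\cS}e^{(S_\tau f)(\omega)},\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),
\]
where $\cS$ runs through the $(\tau,K,Q)$-spanning sets. Every summand is at least $e^{\tau\min f}$, so only finite sets $\cS$ matter. The number $a_\tau(0,K,Q)$ is the minimal cardinality of a spanning set. We always write $g=f-\min f$, and $P$ is given by \eqref{P}.

\subsection{Covering density}

Let $E\subset\R^n$ be open, bounded and convex with $0\in E$. A set $\Gamma\subset\R^n$ is \emph{periodic} if it is a finite union of translates of a lattice. Its number of points per unit volume is denoted by $\dens\Gamma$. Put
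\[
\kappa(E)=\inf\{\dens\Gamma;\ \Gamma\text{ periodic},\ \Gamma+\overline E=\R^n\},\qquad \vartheta(E)=\kappa(E)\vol E\ge1 .
\]
Then $\vartheta(E)$ is the \emph{translative covering density} of $\overline E$, cf.\ Rogers \cite[Chapter 1]{Rog}. Clearly $\kappa(TE)=\kappa(E)/|\det T|$ for every invertible matrix $T$. Since $s\overline E\subset E$ for $0<s<1$, one may require $\Gamma+E=\R^n$ without changing the infimum. If $\xi$ is uniformly distributed in a fundamental domain of the lattice of $\Gamma$, then every Borel function $w\ge0$ satisfies
\begin{equation}\label{avg}
\mathbb E\sum_{y\in\Gamma+\xi}w(y)=\dens\Gamma\int_{\R^n}w(y)\,dy .
\end{equation}

\section{Properties of spanning sets}\label{S3}

We first show that spanning sets for $D$ correspond to coverings of $K_+$ by translates of a convex set. Then we determine the cost of a translate.

\subsection{Reduction to the unstable part}

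For $\tau\in(0,\infty]$ let
\[
y_\tau(\omega)=-\int_0^\tau e^{-sA_+}B_+\omega(s)\,ds ,
\]
and define
\[
C=\bigcup_{0<\tau<\infty}y_\tau(\cU),\qquad C_\tau=e^{-\tau A_+}C,\qquad W=-B_+\co U .
\]
The next proposition is classical, cf.\ Sontag \cite[Section 3.6]{Son}. We include the short proof.

\begin{proposition}\label{structure}
The set $C$ is open, bounded and convex and contains $0$. Every compact subset of $C$ lies in $y_\tau(\cU)$ for all large $\tau$. Moreover, $\cO^-(0)=C\times\R^{d-n}$ and
\begin{equation}\label{supp}
\sigma_C(p)=\int_0^\infty\sigma_W(e^{-sA_+^\top}p)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
The states controllable to $0$ in time $\tau$ form the compact convex set $R_\tau=\{-\int_0^\tau e^{-sA}B\omega(s)\,ds;\ \omega\in\cU\}$. By (H), $0\in\inte R_t$ for $t>0$. Since $R_{\tau+t}=R_\tau+e^{-\tau A}R_t$, we get $R_\tau\subset\inte R_{\tau+t}$. Hence $\cO^-(0)$ is open and convex. By Theorem \ref{lyap} and (H), its support function at $p\in\R^d$ is at least
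\[
c\int_0^\infty|B^\top e^{-sA^\top}p|\,ds\ \ge\ c'\sum_{k\ge0}|e^{-kA^\top}p|
\]
with $c,c'>0$. The right-hand side is infinite unless $p_-=0$. Thus $\cO^-(0)$ is invariant under translations by $\{0\}\times\R^{d-n}$. The remaining assertions follow from $(R_\tau)_+=y_\tau(\cU)$ and Theorem \ref{lyap}.
\end{proof}

If $n=0$, then $D=\overline{\cO^+(0)}$ is forward invariant, and $a_\tau(f,K,D)=e^{\tau\min f}$. Except in Section \ref{S5}, we assume from now on that $n\ge1$.

\begin{proposition}\label{reduction}
Let $K\subset D\subset Q\subset\overline D$ with $K$ compact, and let $\cS\subset\cU$. Then
\[
K_+\subset y_\tau(\cS)+C_\tau\ \Longrightarrow\ \cS\text{ is $(\tau,K,Q)$-spanning}\ \Longrightarrow\ K_+\subset y_\tau(\cS)+\overline{C_\tau}.
\]
For $Q=D$ the first implication is an equivalence.
\end{proposition}

\begin{proof}
We have $\varphi(\tau,x,\omega)_+=e^{\tau A_+}(x_+-y_\tau(\omega))$. Let $x\in D$ and suppose that this vector lies in $C$. Then the endpoint of the trajectory is in $\cO^-(0)$, and so are all earlier points. The trajectory also stays in $\overline{\cO^+(0)}$, hence in $D$. The other assertions follow from $D_+\subset C$ and $Q_+\subset\overline C$.
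\end{proof}

\subsection{The value function}

The cost of the translate $y+C_\tau$ is
\[
V_\tau(y)=\inf\{(S_\tau g)(\omega);\ \omega\in\cU,\ y_\tau(\omega)=y\}\in[0,\infty].
\]
The solution of $\dot y=A_+y+B_+\omega$ with initial value $y$ is bounded on $[0,\infty)$ if and only if $y=y_\infty(\omega)$. So the function in \eqref{intro} is
\[
V_f(y)=\inf\Big\{\int_0^\infty g(\omega(t))\,dt;\ \omega\in\cU,\ y_\infty(\omega)=y\Big\}.
\]
For $p\in\R^n$ and $\tau\in(0,\infty]$ put
\[
\Lambda_\tau(p)=\int_0^\tau\max_{u\in U}\big(-\langle p,e^{-sA_+}B_+u\rangle-g(u)\big)\,ds .
\]

\begin{proposition}\label{value}
On $C$ the function $V_f$ is finite and convex, and
\begin{equation}\label{legendre}
V_f(y)=\sup_{p\in\R^n}\big(\langle p,y\rangle-\Lambda_\infty(p)\big).
\end{equation}
For every compact $L\subset C$ there are $c,T>0$ such that for all $y,z\in L$ and $\tau\ge T$
\begin{equation}\label{lip}
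|V_f(y)-V_f(z)|\le c|y-z|,\qquad |V_\tau(y)-V_f(y)|\le c\,\eps_\tau .
\end{equation}
\end{proposition}

\begin{proof}
For finite $\tau$, the pairs $(y_\tau(\omega),(S_\tau g)(\omega))$ form a compact convex set by Theorem \ref{lyap}. Its support function at $(p,-1)$ is $\Lambda_\tau(p)$. Hence $V_\tau$ is convex and lower semicontinuous, the infimum defining it is attained when it is finite, and by Fenchel duality
\begin{equation}\label{dual}
V_\tau(y)=\sup_{p}\big(\langle p,y\rangle-\Lambda_\tau(p)\big).
\end{equation}
Let $V_\infty$ be the right-hand side of \eqref{legendre}. We first prove \eqref{lip} for $V_\infty$ in place of $V_f$.

Since $\min g=0$, the integrand in $\Lambda_\tau(p)$ has absolute value at most $\eps_s|p|\max_U|B_+u|$. Together with $\eps_{\tau+s}\le\eps_\tau\eps_s$ this gives a constant $\beta$ such that
\begin{equation}\label{tail}
|\Lambda_t(p)-\Lambda_\tau(p)|\le\beta\eps_\tau|p|\qquad\text{for }\tau\le t\le\infty .
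\end{equation}
Choose $r>0$ with $L+2r\Ball\subset C$. Then choose $T$ with $L+2r\Ball\subset y_T(\cU)$ and $\beta\eps_T\le r$, and let $M=T\max g$. As $V_T\le M$ on $L+2r\Ball$, we have $\Lambda_T(p)\ge\langle p,y\rangle+2r|p|-M$ for $y\in L$. By \eqref{tail},
\[
\langle p,y\rangle-\Lambda_\tau(p)\le M-r|p|\qquad\text{for } y\in L,\ T\le\tau\le\infty .
\]
The left-hand side vanishes at $p=0$. So for these $y$ and $\tau$ the supremum in \eqref{dual} may be restricted to $|p|\le M/r$. Thus $V_\infty$ is finite and $(M/r)$-Lipschitz on $L$, and $|V_\tau-V_\infty|\le\beta\eps_\tau M/r$ on $L$.

It remains to show that $V_f(y)=V_\infty(y)$ for $y\in C$. If $y_\infty(\omega)=y$, then $\langle p,y\rangle-\int_0^\infty g(\omega(t))\,dt\le\Lambda_\infty(p)$ for all $p$. Hence $V_f(y)\ge V_\infty(y)$. Conversely, let $g(u_0)=0$ and $b_\tau=-\int_\tau^\infty e^{-sA_+}B_+u_0\,ds$. For large $\tau$, take on $[0,\tau]$ a control attaining $V_\tau(y-b_\tau)$ and continue it by $u_0$. This shows $V_f(y)\le V_\tau(y-b_\tau)$. The right-hand side tends to $V_\infty(y)$ by the estimates above, applied to a compact neighborhood of $y$.
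\end{proof}

\section{Weighted coverings by translates}\label{S4}

In this section $E\subset\R^n$ is open, bounded and convex with $0\in E$. We bound the total weight of a covering from above and from below with the same constant $\kappa(E)$. The upper bound is a standard averaging argument, cf.\ Rogers and Zong \cite{RZ}.

\begin{proposition}\label{upper}
Let $L\subset\R^n$ be compact and let $w\ge0$ be a bounded Borel function on $L-E$. Then
\[
\inf\Big\{\sum_{y\in Y}w(y);\ Y\subset L-E\text{ finite},\ L\subset Y+E\Big\}\le\kappa(E)\int_{L-E}w(y)\,dy .
\]
\end{proposition}

\begin{proof}
Let $\Gamma$ be periodic with $\Gamma+E=\R^n$. For every $\xi$, the finite set $Y=(\Gamma+\xi)\cap(L-E)$ satisfies $L\subset Y+E$. By \eqref{avg}, its mean weight is $\dens\Gamma\int_{L-E}w$. Now let $\dens\Gamma$ tend to $\kappa(E)$.
\end{proof}

For the lower bound we insert copies of a given finite covering into an almost optimal covering of $\R^n$.

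\begin{proposition}\label{lower}
Let $y_1,\dots,y_N\in\R^n$ carry weights $w_1,\dots,w_N\ge0$, and let $v\ge0$ be a Borel function on a Borel set $G\subset\R^n$. Suppose that
\[
z+\overline E\subset\bigcup_{i:\,w_i\ge v(z)}(y_i+\overline E)\qquad\text{for all }z\in G .
\]
Then $\sum_iw_i\ge\kappa(E)\int_Gv(z)\,dz$.
\end{proposition}

\begin{proof}
For a finite set $Y$ consider the compact set $Z(Y)=\{z;\ z+\overline E\subset Y+\overline E\}$. We claim that
\begin{equation}\label{count}
\#Y\ge\kappa(E)\vol Z(Y).
\end{equation}
We may assume $Y\ne\emptyset$. Write $Z=Z(Y)$ and fix $\ell>\diam Z$. Let $\Gamma$ be periodic with $\Gamma+\overline E=\R^n$, and put
\[
\Gamma_\xi=\big((\Gamma+\xi)\setminus(Z+\ell\Z^n)\big)\cup(Y+\ell\Z^n).
\]
Each deleted translate of $\overline E$ is covered by inserted ones, so $\Gamma_\xi+\overline E=\R^n$. Therefore the points of $\Gamma_\xi$ in $[0,R]^n-\overline E$, repeated with periods $R\Z^n$, give a periodic covering. Hence there are at least $\kappa(E)R^n$ such points. Take the mean over $\xi$ using \eqref{avg}, divide by $R^n$ and let $R\to\infty$. This gives
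\[
\kappa(E)\le\dens\Gamma\,\Big(1-\frac{\vol Z}{\ell^n}\Big)+\frac{\#Y}{\ell^n}.
\]
As $\ell$ does not depend on $\Gamma$, we may let $\dens\Gamma$ tend to $\kappa(E)$, and \eqref{count} follows.

For $t\ge0$ the hypothesis gives $\{z\in G;\ v(z)>t\}\subset Z(\{y_i;\ w_i>t\})$. By \eqref{count},
\[
\#\{i;\ w_i>t\}\ge\kappa(E)\vol\{z\in G;\ v(z)>t\}.
\]
Integration over $t\in[0,\infty)$ completes the proof.
\end{proof}

\section{Invariance pressure on bounded convex sets}\label{S5}

The control set $D$ is unbounded when $A$ is not hyperbolic. In this section we show that, under a bounded constraint, $a_\tau$ need not be comparable to an exponential function.

Let $Q\subset\R^d$ be open, bounded and convex with $0\in Q$. Put $\widehat U=\co\{(u,f(u));\ u\in U\}$ and
\begin{equation}\label{fQ}
f_Q=\min\{s;\ x\in\overline Q,\ (u,s)\in\widehat U,\ Ax+Bu=0\}.
\end{equation}
Let $\nu=\sum_jk_j(k_j-1)/2$, where the $k_j$ are the sizes of those blocks in the complex Jordan form of $A$ whose eigenvalue lies on the imaginary axis. This exponent also occurs in the slow entropy of unipotent flows, see Kanigowski, Vinhage and Wei \cite{KVW}.

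\begin{theorem}\label{bounded}
Assume (H), let $Q$ be as above and let $f\in C(U,\R)$. Let $K\subset Q$ be a compact set of positive volume, every point of which can be steered to $0$ within $Q$. Then for $\tau\ge1$
\[
c^{-1}\tau^{\nu}\le e^{-\tau(h+f_Q)}a_\tau(f,K,Q)\le c\,\tau^{\nu+d}.
\]
In particular, $P_{inv}(f,K,Q)=h+f_Q$. If the minimum in \eqref{fQ} is attained with $x\in Q$, as it is for constant $f$, then $a_\tau(f,K,Q)\asymp\tau^\nu e^{\tau(h+f_Q)}$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $\Ball_\tau$ be the unit ball of the norm $\|z\|_\tau=\max_{0\le t\le\tau}|e^{tA}z|$. We estimate this norm on each Jordan block, uniformly for $\tau\ge1$. On a stable block $\|z\|_\tau\asymp|z|$, and on an unstable block $\|z\|_\tau\asymp|e^{\tau A}z|$. On a block of size $k$ with imaginary eigenvalue, the first component of $e^{tA}z$ has modulus $|\sum_{j=1}^kz_jt^{j-1}/(j-1)!|$. Rescaling $t$ and using the equivalence of norms on polynomials of degree less than $k$, we find that its maximum over $[0,\tau]$ is comparable to $\max_j\tau^{j-1}|z_j|$. The other components are bounded by a constant times this quantity. A pair of conjugate blocks corresponds to complex coordinates $z_j$. Hence
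\[
\vol\Ball_\tau\asymp\tau^{-\nu}e^{-\tau h}.
\]

\textbf{Step 2.} We prove the lower bound. Suppose that $\omega$ keeps some trajectory in $Q$ on $[0,\tau]$. Let $\bar x$, $\bar u$, $\bar s$ be the time averages of this trajectory, of $\omega$ and of $f(\omega)$. Then $\bar x\in\overline Q$, $(\bar u,\bar s)\in\widehat U$, and $b:=A\bar x+B\bar u$ satisfies $|b|\le\diam Q/\tau$.

By (H) there is $r>0$ with $r\Ball\subset AQ+B\co U$. If $b\ne0$, write $-rb/|b|=Ax'+Bu'$ with $x'\in Q$, $u'\in\co U$, and put $\theta=|b|/(r+|b|)$. Then $(1-\theta)(\bar x,\bar u)+\theta(x',u')$ solves $Ax+Bu=0$, so $f_Q\le\bar s+\theta\max g$. If $b=0$, then $f_Q\le\bar s$. In both cases
\[
(S_\tau f)(\omega)\ge\tau f_Q-c .
\]
The initial states which $\omega$ keeps in $Q$ lie in a translate of $(\diam Q)\Ball_\tau$. So a spanning set contains at least $c^{-1}/\vol\Ball_\tau$ such controls, and the lower bound follows from Step 1.

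\textbf{Step 3.} We construct trajectories of low cost. A \emph{relaxed trajectory} is a solution of \eqref{sys} belonging to a measurable function $(\omega,s)$ with values in $\widehat U$, and its cost is $\int s(t)\,dt$. Convex combinations of relaxed trajectories are relaxed trajectories. Apply Theorem \ref{lyap} to the graph of $f$ and to its convex hull $\widehat U$, on the intervals of a fine partition. This shows that every relaxed trajectory on $[0,\tau]$ is a uniform limit of ordinary trajectories with the same initial state and the same cost.

Let the minimum in \eqref{fQ} be attained at $x_*$. Then $x_*$ is a constant relaxed trajectory with cost $f_Q$ per unit time. By (H), for $q<1$ close to $1$ there is a relaxed trajectory $\zeta:[0,1]\to Q$ from $0$ to $(1-q)x_*$. The formula
\[
\chi(k+t)=(1-q^k)x_*+q^k\zeta(t),\qquad k=0,1,\dots,\quad t\in[0,1],
\]
defines a relaxed trajectory starting in $0$. It stays in $\co(\{x_*\}\cup\zeta([0,1]))\subset\overline Q$. Its cost on $[0,\tau]$ is at most $\tau f_Q+\max g/(1-q)$.

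By (H), all points near $0$ can be steered to $0$ in unit time by relaxed trajectories which stay near $0$. By continuous dependence and compactness, all $x\in K$ can therefore be steered to $0$ in bounded time within one compact set $Q_0\subset Q$. After arrival at $0$, continue with $\chi$ to obtain $\chi_x$, or stay at $0$ to obtain $\chi^0_x$.

If $x_*\in Q$, all $\chi_x$ lie in a fixed compact subset of $Q$. In general we use $(1-\frac1\tau)\chi_x+\frac1\tau\chi_x^0$. By convexity this trajectory lies in $Q$ at distance at least $\dist(Q_0,\partial Q)/\tau$ from $\partial Q$. Its cost on $[0,\tau]$ exceeds that of $\chi_x$ by at most $\max g$.

\textbf{Step 4.} By Step 3, every $x\in K$ has a control $\omega_x\in\cU$ with $(S_\tau f)(\omega_x)\le\tau f_Q+c$ which keeps $x+\delta\Ball_\tau$ in $Q$ on $[0,\tau]$. Here $\delta\in(0,1]$ is a constant if $x_*\in Q$, and $\delta\asymp1/\tau$ in general. Take a maximal subset of $K$ whose points have mutual $\|\cdot\|_\tau$-distance greater than $\delta$. The corresponding controls $\omega_x$ form a spanning set. The sets $x+\frac\delta2\Ball_\tau$ are disjoint and lie in $K+\Ball$, so their number is at most $c\,\delta^{-d}/\vol\Ball_\tau$. With Step 1 this gives both upper bounds.
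\end{proof}

\begin{remark}
The exponent $\nu+d$ occurs. Let $\dot x_1=-x_2+u_1$, $\dot x_2=x_1+u_2$, $U=\Ball$, $Q=\inte\Ball$ and $f(u)=u_1$. Then $h=\nu=0$ and $f_Q=-1$. A trajectory in $Q$ satisfies $(S_\tau f)(\omega)+\tau\ge-2+\int_0^\tau(1+x_2)\,dt$. For two such trajectories with the same control we have $(1+x_2)+(1+x_2')\ge|x_2-x_2'|$, and $x-x'$ rotates with unit speed. If the set of initial states served by $\omega$ has diameter $\ell$, it follows that $\tau\ell\le c\,((S_\tau f)(\omega)+\tau+2)$. So this set has area at most $c\,\tau^{-2}e^{(S_\tau f)(\omega)+\tau}$. Summing over a spanning set and using Theorem \ref{bounded}, we get $a_\tau(f,K,Q)\asymp\tau^2e^{-\tau}$.
\end{remark}

\section{Exact asymptotics on the control set}\label{S6}

We now prove the main result. On the control set no polynomial factor appears, whatever the spectrum of $A$, and the leading constant can be computed.

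\begin{theorem}\label{main}
Consider system \eqref{sys} with $(A,B)$ controllable, $U$ compact, $0\in\inte\co U$ and $n\ge1$. Let $D$ be the control set with nonvoid interior, let $D\subset Q\subset\overline D$ and let $f\in C(U,\R)$. Then for every nonvoid compact set $K\subset D$
\begin{equation}\label{asymp}
a_\tau(f,K,Q)=e^{\tau(h+\min f)}\left(\frac{\vartheta(C)}{\vol C}\int_{K_+}e^{V_f(y)}\,dy+o(1)\right)\qquad(\tau\to\infty),
\end{equation}
where $C$ and $V_f$ are determined by \eqref{supp} and \eqref{legendre}. If $\vol(\partial K_++r\Ball)=O(r)$ for $r\to0$, in particular if $K$ is convex, then the term $o(1)$ is $O(\|e^{-\tau A_+}\|)$.
\end{theorem}

\begin{proof}
Write $L=K_+$ and $\kappa=\kappa(C)=\vartheta(C)/\vol C$, so that $\kappa(C_\tau)=e^{\tau h}\kappa$. Let $r_\tau=\diam C_\tau\le c\,\eps_\tau$. Fix a compact neighborhood $L'\subset C$ of $L$. We take $\tau$ so large that $L+2r_\tau\Ball\subset L'$ and \eqref{lip} holds on $L'$.

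\textbf{Step 1.} Let $Y\subset L-C_\tau$ be finite with $L\subset Y+C_\tau$. For each $y\in Y$ choose a control attaining $V_\tau(y)$. By Proposition \ref{reduction} these controls form a spanning set, and its weight is $e^{\tau\min f}\sum_{y\in Y}e^{V_\tau(y)}$. Proposition \ref{upper} with $E=C_\tau$ and \eqref{lip} give
\begin{equation}\label{up}
e^{-\tau P}a_\tau(f,K,Q)\le\kappa\,e^{c\eps_\tau}\int_{L-C_\tau}e^{V_f(y)}\,dy .
\end{equation}
Since $L$ is compact and $L\subset L-C_\tau\subset L+r_\tau\Ball$, the right-hand side tends to $\kappa\int_Le^{V_f}$.

\textbf{Step 2.} Let $\cS$ be a finite $(\tau,K,Q)$-spanning set. For $\eta\in[0,1]$ define
\[
E=(1+\eta)C_\tau,\qquad G_{\tau,\eta}=\{z\in L;\ z+\overline E\subset L+\eta\overline{C_\tau}\}.
\]
The set $G_{\tau,\eta}$ is compact. By Proposition \ref{reduction} and convexity, $L+\eta\overline{C_\tau}\subset y_\tau(\cS)+\overline E$. So for $z\in G_{\tau,\eta}$ the set $z+\overline E$ is covered by those translates $y_\tau(\omega)+\overline E$, $\omega\in\cS$, which meet it. For these controls $|y_\tau(\omega)-z|\le2r_\tau$, and \eqref{lip} yields
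\[
(S_\tau g)(\omega)\ge V_\tau(y_\tau(\omega))\ge V_f(z)-c\,\eps_\tau .
\]
Apply Proposition \ref{lower} with the weights $e^{(S_\tau g)(\omega)}$ and $v=e^{V_f-c\eps_\tau}$, and take the infimum over $\cS$. As $\kappa(E)=(1+\eta)^{-n}e^{\tau h}\kappa$, we obtain
\begin{equation}\label{low}
e^{-\tau P}a_\tau(f,K,Q)\ge\frac{\kappa\,e^{-c\eps_\tau}}{(1+\eta)^n}\int_{G_{\tau,\eta}}e^{V_f(z)}\,dz .
\end{equation}

\textbf{Step 3.} Fix $\eta\in(0,1]$ and a finite set $F$ with $(1+\eta)\overline C\subset F+\eta\overline C$. Applying $e^{-\tau A_+}$ to this inclusion, we see that
\[
G_{\tau,\eta}\supset L\cap\bigcap_{b\in F}\big(L-e^{-\tau A_+}b\big).
\]
The finitely many vectors $e^{-\tau A_+}b$ tend to $0$, and translations act continuously on $L^1(\R^n)$. Hence $\vol(L\setminus G_{\tau,\eta})\to0$. By \eqref{low},
\[
\liminf_{\tau\to\infty}e^{-\tau P}a_\tau(f,K,Q)\ge\frac{\kappa}{(1+\eta)^{n}}\int_Le^{V_f(z)}\,dz .
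\]
Letting $\eta\to0$ and using Step 1 we obtain \eqref{asymp}.

\textbf{Step 4.} For the error term take $\eta=0$. Then $G_{\tau,0}\subset L\subset L-C_\tau$, and every point of $(L-C_\tau)\setminus G_{\tau,0}$ has distance at most $r_\tau$ from $\partial L$. Under the additional hypothesis this set has volume $O(\eps_\tau)$. Since $V_f$ is bounded on $L'$, the right-hand sides of \eqref{up} and \eqref{low} both equal $\kappa\int_Le^{V_f}+O(\eps_\tau)$.
\end{proof}

If $\vol K_+=0$, the constant in \eqref{asymp} vanishes. The next corollary gives the order of $a_\tau$ in this case as well.

\begin{corollary}\label{allK}
Under the assumptions of Theorem \ref{main}, every nonvoid compact $K\subset D$ satisfies $a_\tau(f,K,Q)\asymp e^{\tau P}\vol(K_+-C_\tau)$ for large $\tau$. Hence
\[
P_{inv}(f,K,Q)=h+\min f+\limsup_{\tau\to\infty}\frac1\tau\log\vol\big(K_+-e^{-\tau A_+}C\big)\le h+\min f .
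\]
Equality holds in the last step if and only if $K_+$ has upper box dimension $n$.
\end{corollary}

\begin{proof}
The upper estimate follows from \eqref{up}. If $\cS$ is spanning, then $K_+-C_\tau\subset y_\tau(\cS)+\overline{C_\tau}-C_\tau$. Thus $\vol(K_+-C_\tau)\le\#\cS\,e^{-\tau h}\vol(\overline C-C)$, which gives the lower estimate.

The upper box dimension $s$ of $K_+$ satisfies $s-n=\limsup_{r\to0}\log\vol(K_++r\Ball)/\log(1/r)$. There are $0<\alpha<\alpha'$ with $e^{-\alpha'\tau}\Ball\subset C_\tau\subset e^{-\alpha\tau}\Ball$ for large $\tau$. So the limit superior in the assertion lies between $\alpha'(s-n)$ and $\alpha(s-n)$.
\end{proof}

This contains \cite[Theorem 6.2]{CCS18}, since the averages of $f$ over periodic controls used there are at least $\min f$. It also contains \cite[Theorem 5.2]{CCS20}.

\begin{remark}
The order of the error term in Theorem \ref{main} is optimal for every system and every potential. Indeed, let $K_+$ be a small sphere. The set $C_\tau$ contains a segment of length comparable to $\eps_\tau$, so $\vol(K_+-C_\tau)\asymp\eps_\tau$. Hence $e^{-\tau P}a_\tau\asymp\eps_\tau$, while the limit is $0$. The same order occurs for convex sets with interior points. For $\dot x=x+\omega$, $U=[-1,1]$ and $K=[-\frac12,\frac12]$, Proposition \ref{reduction} gives $a_\tau(0,K,D)=\lfloor e^\tau/2\rfloor+1$ for large $\tau$.
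\end{remark}

The integrand in \eqref{asymp} describes how the weight of an optimal spanning set is distributed.

\begin{corollary}
In Theorem \ref{main} let $\vol K_+>0$. Let $\cS_\tau$ be $(\tau,K,Q)$-spanning sets with $\sum_{\omega\in\cS_\tau}e^{(S_\tau f)(\omega)}/a_\tau(f,K,Q)\to1$. Then the measures
\[
\mu_\tau=e^{-\tau P}\sum_{\omega\in\cS_\tau}e^{(S_\tau f)(\omega)}\delta_{y_\tau(\omega)},\qquad
\mu^0_\tau=e^{-\tau h}\sum_{\omega\in\cS_\tau}\delta_{y_\tau(\omega)}
\]
converge weakly to $\mu=\kappa(C)e^{V_f}\mathbf 1_{K_+}dy$ and $\mu^0=\kappa(C)\mathbf 1_{K_+}dy$, respectively. In particular, $\#\cS_\tau/a_\tau(0,K,Q)\to1$.
\end{corollary}

\begin{proof}
Let $O\subset\R^n$ be open, let $L_1\subset K_+\cap O$ be compact and nonvoid, and put $K_1=\{x\in K;\ x_+\in L_1\}$. For large $\tau$, the controls $\omega\in\cS_\tau$ with $y_\tau(\omega)\in O$ form a $(\tau,K_1,Q)$-spanning set. Apply Theorem \ref{main} to $K_1$ with the potentials $f$ and $0$, and let $L_1$ exhaust $K_+\cap O$. This gives $\liminf\mu_\tau(O)\ge\mu(O)$ and $\liminf\mu^0_\tau(O)\ge\mu^0(O)$.

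It therefore suffices to prove convergence of the total masses. For $\mu_\tau$ this holds by hypothesis. Let $L'$ be as in the proof of Theorem \ref{main}. We have $\mu^0_\tau\le\mu_\tau$ everywhere, $\mu_\tau(\R^n\setminus L')\to0$, and $\mu_\tau^0\le e^{c\eps_\tau-V_f}\mu_\tau$ on $L'$. Hence $\limsup\mu^0_\tau(\R^n)\le\int e^{-V_f}d\mu=\mu^0(\R^n)$.
\end{proof}

The pressure depends on $f$ only through $\min f$. Together with the leading constants, it determines all the numbers $a_\tau(f,K,D)$.

\begin{corollary}
For a system as in Theorem \ref{main}, let $f_1,f_2\in C(U,\R)$. Suppose that $a_\tau(f_1,K,D)/a_\tau(f_2,K,D)\to1$ for all closed balls $K\subset D$. Then $a_\tau(f_1,K,D)=a_\tau(f_2,K,D)$ for all $\tau>0$ and all compact $K\subset D$.
\end{corollary}

\begin{proof}
By Proposition \ref{structure} for the time-reversed system, $\cO^+(0)$ is open and contains $\R^n\times\{0\}$. So $C\times\{0\}\subset\inte D$. Theorem \ref{main} for small balls gives $\min f_1=\min f_2$ and $V_{f_1}=V_{f_2}$ on $C$.

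Since $\Lambda_\infty\le\sigma_C$, the right-hand side of \eqref{legendre} is infinite outside $\overline C$. Convex duality then gives $\Lambda_\infty(p)=\sup_{y\in C}(\langle p,y\rangle-V_f(y))$. Moreover, $\Lambda_\tau(p)=\Lambda_\infty(p)-\Lambda_\infty(e^{-\tau A_+^\top}p)$. By \eqref{dual}, both potentials have the same functions $V_\tau$. The assertion now follows from the equivalence in Proposition \ref{reduction}.
\end{proof}

Comparing volumes in Proposition \ref{reduction} gives the usual estimate $a_\tau(0,K,D)\ge e^{\tau h}\vol K_+/\vol C$. If $\vol K_+>0$, Theorem \ref{main} shows that this estimate is asymptotically too small by exactly the factor $\vartheta(C)$. We next determine when this factor is $1$. Call a compact convex set with nonvoid interior a \emph{tile} if $\R^n$ is a union of translates of it with disjoint interiors.

\begin{proposition}
Under the assumptions of Theorem \ref{main}, $\vartheta(C)=1$ if and only if the following conditions hold:
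\begin{itemize}
\item[i)] $A_+$ is diagonalizable over $\R$, say $A_+=\sum_j\lambda_j\Pi_j$ with distinct $\lambda_j$ and eigenprojections $\Pi_j$;
\item[ii)] the set $W=-B_+\co U$ is a tile and $W=\sum_j\Pi_jW$.
\end{itemize}
In particular, $\vartheta(C)>1$ whenever $\operatorname{rank}B_+<n$.
\end{proposition}

\begin{proof}
If i) and ii) hold, then \eqref{supp} gives $\overline C=\sum_j\lambda_j^{-1}\Pi_jW=A_+^{-1}W$, which is a tile. In a tiling, $(1+o(1))R^n/\vol C$ translates meet $[0,R]^n$. Repeating them periodically and letting $R\to\infty$ shows that $\vartheta(C)=1$.

Now let $\vartheta(C)=1$. We recall the standard argument that $\overline C$ is then a tile and a polytope. Take periodic coverings $\Gamma_k+\overline C$ with $\dens\Gamma_k\vol C\to1$, and let $m_k\ge1$ be their multiplicity functions. By \eqref{avg} we may translate them so that $\int_{R_k\Ball}(m_k-1)\to0$ for some $R_k\to\infty$. The number of points of $\Gamma_k$ in each fixed ball is then bounded. So a subsequence converges to a locally finite family whose multiplicity function is $1$ almost everywhere, that is, to a tiling. Each tile is cut out by the finitely many hyperplanes which separate it from its neighbors.

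Let $v$ be a vertex of $\overline C$ and let $p$ lie in the interior of its normal cone. By \eqref{supp}, for small $t\ge0$,
\[
\langle p,e^{-tA_+}v\rangle=\int_t^\infty\sigma_W(e^{-sA_+^\top}p)\,ds .
\]
Differentiation at $t=0$ gives $\sigma_W(p)=\langle p,A_+v\rangle$. By continuity this holds on the whole normal cone. If $[v,v']$ is an edge, the intersection of the normal cones of $v$ and $v'$ spans $(v-v')^\perp$, and it is orthogonal to $A_+(v-v')$. So $v-v'$ is an eigenvector of $A_+$. The edge vectors span $\R^n$, which proves i).

Let $\langle p,\cdot\rangle$ attain its maximum over $\overline C$ at the vertex $v$. Every edge vector $b$ issuing from $v$ satisfies $\langle p,b\rangle\le0$ and $\Pi_jb\in\{0,b\}$. Hence $\langle p,\Pi_j\,\cdot\rangle$ also attains its maximum at $v$. It follows that
\[
\sigma_C(p)=\sum_j\sigma_{\Pi_jC}(p),\qquad \sigma_W(p)=\sum_j\lambda_j\sigma_{\Pi_jC}(p).
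\]
Thus $W=\sum_j\lambda_j\Pi_j\overline C=A_+\overline C$, which proves ii).
\end{proof}

\begin{remark}
For $n=1$ one has $\vartheta(C)=1$. For $n=2$ and $U=-U$, the set $C$ is centrally symmetric, and $\vol C/\vartheta(C)$ is the largest area of a convex hexagon contained in $\overline C$, by Fejes T\'oth \cite{FT}. In general the covering density cannot be avoided in \eqref{asymp}: every convex body with $0$ in its interior occurs as $\overline C$, namely for $A=I$, $B=-I$ and $U=\overline C$.
\end{remark}

\begin{example}
Consider the unstable focus
\[
\dot x=\begin{bmatrix}1&-1\\1&1\end{bmatrix}x+\omega,\qquad U=\Ball\subset\R^2,\qquad f(u)=|u| .
\]
Here $D=C$ is the open unit disc. The largest inscribed hexagon has area $\sqrt{27}/2$. A control with total cost $t$ satisfies $|y_\infty(\omega)|\le\int_0^\infty e^{-s}|\omega(s)|\,ds\le1-e^{-t}$. Equality is attained in any prescribed direction by a control of unit length on $[0,t]$. Hence $V_f(y)=-\log(1-|y|)$. For $0<k<1$, Theorem \ref{main} gives
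\[
a_\tau(f,k\Ball,D)=\frac{4\pi}{\sqrt{27}}\Big(\log\frac1{1-k}-k\Big)e^{2\tau}+O(e^{\tau}).
\]
\end{example}

\begin{example}
The linearized inverted pendulum of \cite[Section 6]{CCS18}, with unit mass, is
\[
\ddot\gamma=\lambda^2\gamma+\omega,\qquad U=[-\rho,\rho],\qquad f(u)=|u| ,
\]
where $\lambda,\rho>0$. Its pressure was found there to be $\lambda$, the same as for $f=0$. The unstable coordinate $y=\lambda(\lambda\gamma+\dot\gamma)/\rho$ satisfies $\dot y=\lambda y+\lambda\omega/\rho$, so $C=(-1,1)$. As in the previous example, it is optimal to apply full torque first and no torque afterwards. This gives $V_f(y)=-(\rho/\lambda)\log(1-|y|)$. If $K\subset D$ is compact with $K_+=[-k,k]$, $0<k<1$, then
\[
a_\tau(f,K,D)=e^{\lambda\tau}\int_0^k(1-y)^{-\rho/\lambda}\,dy+O(1),\qquad
a_\tau(0,K,D)=k\,e^{\lambda\tau}+O(1).
\]
Thus the cost of the torque appears in the leading constant. This constant stays bounded for $k\to1$ if and only if $\rho<\lambda$.
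\end{example}

\end{document}
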